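\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\rank}{rank}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bc}{\mathbf{c}}

\title{Phase Retrieval with Background Information:\\ A Short Proof of Uniqueness in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fourier phase retrieval (PR) has many solutions in general, but a known background around the sample can single one out. Yuan, Yang, Leng and Wang stated that a Gaussian background determines a real $n_1\times\cdots\times n_d$ sample on an $m_1\times\cdots\times m_d$ grid once $\prod m_i\geq 2\prod n_i+\prod(2n_i-1)$. Their argument needs a certain determinant to be a nonzero polynomial, and leaves this unproved.

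This paper gives a short and complete proof. The coefficient matrix factors into a cosine matrix, a diagonal matrix and a Fourier matrix, and the theorem follows from one rank inequality and a count of parameters. The same argument covers every dimension and all side lengths, holds for all samples simultaneously, and needs a slightly weaker hypothesis.
\end{abstract}

\section{Introduction}

In diffraction imaging a detector records the magnitude of a Fourier transform and loses its phase. The first question about any such measurement scheme is whether the data still determine the sample.

\subsection{Problem formulation}

Let $n_i\geq1$ and $k_i\geq0$ be the lengths of the sample and of the background in direction $i$, and let $m_i=n_i+k_i$. Put
\[
G=\mathbb{Z}_{m_1}\times\cdots\times\mathbb{Z}_{m_d},\qquad
\Omega=\prod_{i=1}^d\{0,\dots,n_i-1\}\subseteq G,\qquad
\ip{\theta}{g}=2\pi\sum_{i=1}^d\frac{\theta_ig_i}{m_i}.
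\]
The sample $\bX$ is a real array on $G$ supported in $\Omega$. The background $\bY$ is a known real array that vanishes on $\Omega$. With $j=\sqrt{-1}$, PR with background information reads
\begin{equation}\label{model}
\begin{array}{c}
\text{Find } \bX\in\mathbb{R}^{\Omega}\\[3pt]
\text{s.t. }\ \displaystyle\Big|\sum_{g\in G}(\bX+\bY)(g)\,e^{-j\ip{\theta}{g}}\Big|^2=\bI(\theta),\quad\theta\in G,
\end{array}
\end{equation}
where $\bI$ is the intensity produced by the true sample. Cyclic shifts preserve intensities, so placing the sample in a corner of the grid loses no generality.

\subsection{Previous works}

Without a background, shifts and reflections of a signal cannot be told apart. For $d\geq2$, almost every signal is determined up to such trivial ambiguities by oversampled intensities \cite{Hayes}. A suitably placed reference removes these ambiguities and makes recovery a linear problem, as in holography \cite{Barmherzig}. Not every reference works: Novikov and Xu \cite{NovikovXu} construct non-uniqueness on $\mathbb{R}^d$ and $\mathbb{Z}^d$ for special backgrounds close to the sample.

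Yuan and Wang \cite{YuanWang} introduced \eqref{model} with a Gaussian background and gave the bound $k_1\geq3n_1-1$ for $d=1$. The main uniqueness result of Yuan, Yang, Leng and Wang \cite{YYLW}, which is Theorem 2.1 there for $d=2$ and Lemma 2.4 for general $d$, asserts that the solution is unique with probability $1$ if
\begin{equation}\label{old}
\prod_{i=1}^d m_i\geq2\prod_{i=1}^d n_i+\prod_{i=1}^d(2n_i-1).
\end{equation}
Their argument cuts the background into blocks, counts the linear equations that each block contributes to the auto-correlation, and selects a square subsystem with distinct rows. It then uses that the zero set of a polynomial has measure zero. This requires the determinant to be a nonzero polynomial, which is not shown in \cite{YYLW}. Each background entry occurs in many positions of the matrix, and distinct rows alone do not suffice (Remark~\ref{gap}). We know of no earlier proof that supplies this step.

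Several ideas used below come from elsewhere. The reduction to a linear system is that of \cite{YuanWang,YYLW}. Counting the parameters of bad measurements is a standard route to generic injectivity in PR \cite{BCE,CEHV,GSWX}. Comparing the Frobenius and operator norms of a Fourier submatrix is familiar from the uncertainty principles of Donoho and Stark \cite{DonohoStark}. The matrix $(\bY(a+s))_{s,a}$, which lacks the reflected term in \eqref{M} below, was shown to be generically nonsingular in Arsovski's proof of Snevily's conjecture \cite{Arsovski}; see \cite{HKK} for its relation to character matrices. Generic ranks of products such as \eqref{factor} are described in general by matroid intersection \cite{Lovasz}. None of these results is assumed in the proof.

\subsection{Works in this paper}

We prove the uniqueness result of \cite{YYLW} in full, for real signals as stated there.
\begin{itemize}
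\item The proof rests on one lemma, the rank inequality of Lemma~\ref{key}. It needs no partition of the background, no selection of equations and no expansion of a determinant, and it is the same for every $d$.
\item The factors $2n_i-1$ in \eqref{old} are lowered to $\min(m_i,2n_i-1)$, and the background may have any distribution with a density.
\item The linear system is shown to have full column rank. Thus one background works for all samples. This is also the property on which the stability analysis of \cite{YYLW} relies.
\end{itemize}

Throughout, arrays, vectors and matrices are bold. We write $N=|G|$ and $t_+=\max(t,0)$, and $\|\cdot\|_{\mathrm F}$ denotes the Frobenius norm. Dimensions and ranks are taken over $\mathbb{C}$.

\section{Theoretical analysis of the model}

\subsection{Uniqueness of the solution}

Let $S=G\setminus(\Omega-\Omega)$ be the set of shifts that move $\Omega$ off itself, and define
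\begin{equation}\label{M}
\bM=\big(\bY(a+s)+\bY(a-s)\big)_{s\in S,\ a\in\Omega}.
\end{equation}
Only entries of $\bY$ outside $\Omega$ occur in $\bM$.

\begin{theorem}\label{main}
Suppose that $|S|\geq2|\Omega|$, that is,
\begin{equation}\label{new}
\prod_{i=1}^d m_i\geq2\prod_{i=1}^d n_i+\prod_{i=1}^d\min(m_i,2n_i-1).
\end{equation}
Let the entries of $\bY$ outside $\Omega$ have a joint density; for example, let them be i.i.d.\ $\mathcal{N}(\mu,\sigma^2)$ with $\sigma>0$. Then, with probability $1$, $\bM$ has full column rank and \eqref{model} has exactly one solution for every true sample.
\end{theorem}

\begin{remark}
Condition \eqref{old} implies \eqref{new}. For $d=2$, \eqref{old} is the inequality
\[
(n_1+k_1)(n_2+k_2)\geq(2n_1-1)(3n_2-1)+n_2
\]
of \cite[Theorem 2.1]{YYLW}. If $n_i\equiv n$ and $k_i\equiv k$, then $(n+k)^d\geq(2+2^d)n^d$ suffices. This gives both special cases stated in \cite{YYLW}: $k\geq(\sqrt6-1)n$ for $d=2$, and $k\geq(2^{(d+1)/d}-1)n$ for general $d$.
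\end{remark}

The proof uses the two matrices
\[
\bC=\big(\cos\ip{\theta}{s}\big)_{s\in S,\ \theta\in G},\qquad
\bF=\big(e^{j\ip{\theta}{a}}\big)_{\theta\in G,\ a\in\Omega}.
\]
For a set of frequencies $T\subseteq G$, let $\bC_T$ consist of the columns of $\bC$ indexed by $T$, and let
\[
U_T=\{\bu\in\mathbb{C}^{\Omega}:\ \bF\bu\text{ vanishes outside }T\}.
\]

\begin{lemma}\label{key}
If $|S|\geq2|\Omega|$, then for every nonempty $T\subseteq G$,
\[
\dim U_T\ \leq\ \frac1N\|\bC_T\|_{\mathrm F}^2\ \leq\ \rank\bC_T.
\]
\end{lemma}

We first deduce the theorem, and prove the lemma in Section~\ref{sec:key}.

\begin{proof}[Proof of Theorem~\ref{main}]
Put $\bZ=\bX+\bY$. The inverse Fourier transform of $\bI$ is the auto-correlation of $\bZ$. At a shift $s\in S$ it contains no product of two entries of $\bX$, so
\[
\sum_{g\in G}\bZ(g)\bZ(g+s)=(\bM\bX)(s)+\sum_{g\in G}\bY(g)\bY(g+s).
\]
Hence the data determine $\bM\bX$, and it remains to show that $\bM$ is almost surely injective. The maximal minors of $\bM$ are polynomials in the entries of $\bY$ outside $\Omega$, and the real zeros of a nonzero polynomial form a null set. So it is enough to find one complex array $\bY\in\mathbb{C}^G$, with arbitrary values on $\Omega$, for which \eqref{M} is injective.

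Writing $\bY(g)=\sum_{\theta}\bc(\theta)e^{j\ip{\theta}{g}}$ with $\bc\in\mathbb{C}^G$ gives
\begin{equation}\label{factor}
\bM=2\,\bC\operatorname{diag}(\bc)\,\bF.
\end{equation}
Suppose that $\bM\bu=0$ with $\bu\neq0$. The support $T$ of $\bF\bu$ is nonempty, and we scale $\bu$ so that $\bF\bu$ equals $1$ at the lexicographically first point of $T$. By \eqref{factor}, there is $\bv\in\ker\bC_T$ with
\begin{equation}\label{ratio}
\bc(\theta)=\frac{\bv(\theta)}{(\bF\bu)(\theta)},\qquad\theta\in T.
\end{equation}
For fixed $T$, the right-hand side is a smooth function of the normalized $\bu\in U_T$ and of $\bv\in\ker\bC_T$. It is defined on an open subset of an affine space of dimension
\[
(\dim U_T-1)+(|T|-\rank\bC_T)<|T|,
\]
by Lemma~\ref{key}. Thus \eqref{ratio} confines $\bc|_T$ to a null subset of $\mathbb{C}^T$. There are finitely many sets $T$, so $\bM$ is injective for almost every $\bc$.
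\end{proof}

\subsection{Proof of the rank inequality}\label{sec:key}

The factor $2$ in the hypothesis enters because $\cos^2$ has mean $1/2$.

\begin{proof}[Proof of Lemma~\ref{key}]
The matrix $\bC_T/\sqrt N$ is the real part of a submatrix of the unitary Fourier matrix. Its singular values are therefore at most $1$, and the sum of their squares is at most its rank. This is the second inequality. We prove the first in two steps.

\medskip
\noindent\textbf{First, we count zeros on lines.}
Fix a direction $i$. A \emph{line} $\ell\subseteq G$ is a set of $m_i$ frequencies that differ only in coordinate $i$. Let $z_\ell=|\ell\setminus T|$.

The vector $\bF\bu$ lists the values of the polynomial $\sum_{a\in\Omega}\bu(a)t_1^{a_1}\cdots t_d^{a_d}$ at the points $t_h=e^{2\pi j\theta_h/m_h}$. For $\bu\in U_T$, its restriction to $\ell$ has degree less than $n_i$ and has $z_\ell$ prescribed zeros. These restrictions thus form a space of dimension at most $(n_i-z_\ell)_+$.

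For each $h\neq i$, choose an $n_h$-element subset of $\mathbb{Z}_{m_h}$, uniformly and independently. Keep the lines whose fixed coordinates all lie in the chosen subsets. The polynomial has degree less than $n_h$ in each variable $t_h$, so its values on the kept lines determine it. Hence $\dim U_T$ is at most the sum of $(n_i-z_\ell)_+$ over the kept lines. Each line is kept with probability $\prod_{h\neq i}n_h/m_h$, and taking expectations gives
\begin{equation}\label{lines}
\dim U_T\leq\frac{|\Omega|}{N}\sum_{\ell}\Big(m_i-\frac{m_i}{n_i}z_\ell\Big)_+ .
\end{equation}

\medskip
\noindent\textbf{Second, we average over the shifts.}
Call direction $i$ \emph{long} if $m_i\geq2n_i$, and \emph{short} otherwise. Let $K$ be the subgroup of elements of $G$ whose long coordinates vanish; thus $K=\{0\}$ when all directions are long. In a short direction, the differences of $\{0,\dots,n_i-1\}$ fill $\mathbb{Z}_{m_i}$. So $S$ is a union of cosets $s+K$, where $s\neq0$ and the short coordinates of $s$ vanish. For one such coset put
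\[
w(\theta)=\frac1{|K|}\sum_{\kappa\in K}\cos^2\ip{\theta}{s+\kappa}
=\frac{1+\varepsilon(\theta)\cos\ip{\theta}{2s}}{2},
\qquad
\varepsilon(\theta)=\frac1{|K|}\sum_{\kappa\in K}e^{j\ip{\theta}{2\kappa}}.
\]
Here $\varepsilon(\theta)$ is the mean of a character of $K$, so it is $0$ or $1$. It does not depend on the long coordinates of $\theta$.

Choose a long direction $i$ with $2s_i\neq0$ in $\mathbb{Z}_{m_i}$, or any long direction if $2s=0$. On each line $\ell$ in this direction, $\varepsilon$ is constant, and $\cos\ip{\theta}{2s}$ either sums to $0$ or is identically $1$. Hence $\sum_{\theta\in\ell}w(\theta)\geq m_i/2$. Since $0\leq w\leq1$ and $m_i/n_i\geq2$,
\[
\Big(m_i-\frac{m_i}{n_i}z_\ell\Big)_+\leq(m_i-2z_\ell)_+\leq2\sum_{\theta\in\ell\cap T}w(\theta).
\]
By \eqref{lines}, $\dim U_T\leq\frac{2|\Omega|}{N}\sum_{\theta\in T}w(\theta)$. Averaging this bound over the cosets that make up $S$ yields
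\[
\dim U_T\leq\frac{2|\Omega|}{|S|}\cdot\frac1N\sum_{s\in S}\sum_{\theta\in T}\cos^2\ip{\theta}{s}
\leq\frac1N\|\bC_T\|_{\mathrm F}^2.\qedhere
\]
\end{proof}

\begin{remark}\label{gap}
A square submatrix of $\bM$ with distinct rows can be singular for every background, even under \eqref{old}. Take $(n_1,n_2,n_3)=(1,1,4)$ and $(m_1,m_2,m_3)=(2,2,4)$, so that \eqref{old} reads $16\geq8+7$. The shifts $(1,0,1)$, $(0,1,1)$ and $(1,1,1)$ lie in $S$, and their rows involve disjoint sets of variables. Each of these rows has the form
\[
\big(\bY(s_1,s_2,a+1)+\bY(s_1,s_2,a-1)\big)_{a\in\mathbb{Z}_4},
\]
which has period $2$ in $a$. The three rows lie in a space of dimension $2$, so every $4\times4$ minor containing them vanishes identically. A count of distinct equations therefore cannot replace Lemma~\ref{key}.
\end{remark}

\begin{remark}
The rows of $\bM$ indexed by $s$ and $-s$ coincide. If every $m_i$ is odd, then $\rank\bM\leq|S|/2$, so \eqref{new} is also necessary for full column rank. We do not claim that it is necessary for uniqueness in \eqref{model}, since the shifts in $\Omega-\Omega$ supply further quadratic equations.
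\end{remark}

\section{Conclusion}

A generic background determines every real sample as soon as the shifts that move the sample off itself are at least twice as many as its entries. In the Fourier basis the background acts as a diagonal matrix. A bad background is then a quotient of two vectors, and by Lemma~\ref{key} such quotients have too few parameters to occur with positive probability. The argument gives no bound on the smallest singular value of $\bM$, which would be needed for explicit stability constants.

\end{document}
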